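\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{The Exact Equivocation Rate of Randomly Interleaved Codes on General Sources and Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gallager's method bounds the error probability for general sources and channels, but it does not tell how well a given code actually performs on them. We answer this question for the equivocation rate. The alphabet is a finite abelian group, and the code is used through a uniformly random interleaver and, on a channel, a random scrambler. The source (or channel) and the code are described separately, by their conditional entropies under memoryless side information. If both are information stable under such side information, the equivocation rate is asymptotically the largest value of the Bethe potential over the fixed points of density evolution. No sparsity, stationarity or convexity is assumed. Without stability, the formula holds after each component is split into at most $\ln n$ parts. Special cases are the replica formula for LDPC, generalized LDPC and turbo codes on every binary memoryless symmetric channel, and the exact additional rate that an interleaved linear Slepian-Wolf code needs on a stable source.
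\end{abstract}

\section{Introduction}

Gallager's 1965 proof of the coding theorem \cite{Gal} bounds the error probability of a random code by a single function of the channel. Yang and Qiu \cite{YQ} showed that this bound and its Slepian-Wolf counterpart yield the direct coding theorems for the general channels and finite-alphabet general sources of information-spectrum theory \cite{Han}. Bounds of this kind also apply to a fixed code placed behind a random interleaver, with a penalty that depends on its distance spectrum \cite{SF,YCQ}. They give the right rates when that spectrum resembles the spectrum of a random code, and only sufficient conditions otherwise. Particular families can be handled through their symmetries, as Reed-Muller codes are on finite-state channels \cite{PKCR}. What remains is to determine the performance of an arbitrary code on an arbitrary source or channel.

For sparse-graph and turbo codes on memoryless channels the replica method predicts an answer \cite{MonTurbo,MonGlass}, known in coding theory through the Maxwell construction \cite{MMU,MMRU}: the equivocation rate should be the largest value of the Bethe potential over the fixed points of density evolution. This has been proved for many ensembles on the erasure channel \cite{MMU,Rank}. On other symmetric channels, interpolation gives one inequality for low-density parity-check (LDPC) codes, under restrictions on the check degrees or on the channel \cite{Mon,KM}. Spatial coupling gives equality for a class of binary LDPC ensembles with even check degree \cite{GMU}. The most general exact results that we know \cite{CKPZ,CHL} concern sparse random factor graphs and require a convexity hypothesis. Working without that hypothesis, Dominguez and Mourrat \cite{DM} showed for the stochastic block model that the limit, if it exists, is a critical value of the potential.

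In this paper we prove the predicted formula for any two information-stable components over a finite abelian group that are joined by a random interleaver (Theorem~\ref{th:main}). Arbitrary components reduce to stable ones by a decomposition (Theorem~\ref{th:general}). The argument starts from two inequalities, whose notation is explained below:
\[
\ip{a'-a}{b'-b}\ge 0,\quad \mbox{if $a\preceq a'$ and $b\preceq b'$,}
\]
\[
\Phi(p)\le\max_{Tp^*=p^*}\Phi(p^*),\quad\mbox{if $p\preceq Tp$ or $Tp\preceq p$.}
\]
For binary LDPC codes, such monotonicity is familiar from the theory of threshold saturation \cite{KYMP}. We use it to show that a maximum over fixed points behaves like an unconstrained maximum, as long as information is only added or only removed. This allows us to interpolate the maximum itself, and so to dispense with convexity. The scheme is related to adaptive interpolation \cite{BM}. We also borrow the idea of revealing a few symbols to remove correlations \cite{MonPin}, and that of deducing the concentration of messages from the concentration of the free energy \cite{BP}.

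\section{Definitions and Notations}

Throughout, $\cX$ is a finite abelian group of order $q\ge2$, and $n$ may be restricted to any infinite set of integers. A \emph{general source} is a sequence $\bm{XY}=\{X^nY^n\}$ in which $X^n$ takes values in $\cX^n$ and the side information $Y^n$ takes values in a standard Borel space. We write $P(\cdot|\cdot)$ for a conditional probability evaluated at the actual values of its arguments.

Let $\tilde{\bm X}\tilde{\bm Y}$ be a second general source and let $\pi$ be a uniform permutation of $\{1,\dots,n\}$. The two sources and $\pi$ are independent. Put $S_i=X_i+\tilde X_{\pi(i)}$ and
\begin{equation}\label{eq:Lambda}
\Lambda_n=\frac1n\ln\frac{1}{P(X^n|Y^n,\tilde Y^n,S^n,\pi)}.
\end{equation}
We call $\E\Lambda_n$ the \emph{equivocation rate}. When $\tilde X^n$ is uniform on a code and $\tilde Y^n$ is constant, it has two familiar meanings.
\begin{itemize}
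\item If the code is a subgroup, $S^n$ conveys exactly the coset (syndrome) of $X^n$ modulo the interleaved code. This is Slepian-Wolf coding of $\bm{XY}$.
\item If $X^n$ is uniform and $Y^n$ is the output of a general channel with input $X^n$, then $S^n$ is independent of the codeword. The transmitted word $(S_i-\tilde X_{\pi(i)})_i$ is the interleaved and scrambled codeword, and $n\E\Lambda_n$ is the receiver's uncertainty about it.
\end{itemize}

A \emph{message} is a probability vector $m$ on $\cX$. Let $\cM$ be the set of probability laws of messages that are invariant under the translations of $\cX$. It is convex and weakly compact. The \emph{message law} of a symbol $\xi$ given data $\cD$ is the law of its posterior after an independent uniform translation. For $a\in\cM$, an \emph{$a$-probe} of $\xi$ is the observation $(\xi+N,m)$, where $m\sim a$, $N\sim m$ given $m$, and $(N,m)$ is independent of everything else. For $q=2$ the probes are, up to equivalence, exactly the binary memoryless symmetric channels.

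We write $a\preceq a'$ if $\int f\,da\le\int f\,da'$ for every continuous convex $f$. This is a closed partial order which is preserved by mixing, and monotone sequences converge. The least element $\bot$ is concentrated on the uniform message, and the greatest element $\top$ on the point masses. By Jensen's inequality, more data give a larger message law. By Strassen's theorem \cite{Str}, $a\preceq a'$ holds if and only if $m\sim a$ and $m'\sim a'$ can be coupled with $\E[m'|m]=m$. An $a$-probe is then a degraded $a'$-probe.

With $*$ denoting convolution on $\cX$, let
\[
\kappa(m,m')=H(m)+H(m')-H(m*m'),\qquad \ip ab=\iint\kappa(m,m')\,da(m)\,db(m').
\]
This form is symmetric, bilinear and continuous. On $\cM^2$ it takes values in $[0,\ln q]$, and $\ip a\top=0$. If $\xi$ has message law $a$ given $\cD$ and $B$ is a $b$-probe of $\xi$, then
\begin{equation}\label{eq:probe}
H(\xi|\cD,B)=\ip ab,\qquad H(\xi|\cD)=\ip a\bot .
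\end{equation}
Moreover,
\begin{equation}\label{eq:super}
\ip{a'-a}{b'-b}\ge0\qquad\mbox{if $a\preceq a'$ and $b\preceq b'$.}
\end{equation}
To see this, couple $m,m'$ as above, draw $\xi\sim m'$, and degrade a $b'$-probe $B'$ of $\xi$ to a $b$-probe $B$. The left side of \eqref{eq:super} equals
\[
I(\xi;B'|m,B)-I(\xi;B'|m,m',B)=I(m';B'|m,B).
\]
Comparing $b$ with $\top$ and $\bot$ in \eqref{eq:super} gives
\begin{equation}\label{eq:sandwich}
0\le\ip{a-a'}{b}\le\ip{a-a'}{\bot}\qquad\mbox{if $a\preceq a'$.}
\end{equation}

Let $B_1,\dots,B_n$ be independent $b$-probes of $X_1,\dots,X_n$. The \emph{profile} of the source is
\[
\psi_n(b)=\frac1nH(X^n|Y^n,B^n).
\]
Its \emph{transfer map} $T_n(b)$ is the average over $i$ of the message law of $X_i$ given $Y^n$ and $(B_j)_{j\ne i}$. The source is \emph{stable} if, for every $b\in\cM$,
\[
\frac1n\ln\frac1{P(X^n|Y^n,B^n)}-\psi_n(b)\to0\quad\mbox{in probability.}
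\]
We shall see that linear codes and stationary ergodic sources with finite alphabets are stable. Define $\tilde\psi_n$ and $\tilde T_n$ in the same way for the second source, and put
\begin{equation}\label{eq:F}
F_n=\max\bigl\{\psi_n(b)+\tilde\psi_n(a)-\ip ab\;:\;a=T_n(b),\ b=\tilde T_n(a)\bigr\}.
\end{equation}
The function being maximized is the Bethe potential, and the constraints are the fixed-point equations of density evolution. The existence of the maximum will follow from Lemma~\ref{le:ascent}.

Constants in $O(\cdot)$ depend only on $q$. The letter $\chi$ denotes a nondecreasing concave function with $\chi(0+)=0$ that depends only on $q$ and may change from line to line. Every bounded function that tends to zero at zero has a majorant of this kind.

\section{Main Results}

Formula \eqref{eq:F} involves each source only through its behaviour under memoryless probes. The following theorem shows that nothing else about the sources matters.

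\begin{theorem}\label{th:main}
If the two general sources are stable, then $\E|\Lambda_n-F_n|\to0$. In particular, the equivocation rate is $F_n+o(1)$.
\end{theorem}

The proof takes five lemmas, of which the first two concern the maximum in \eqref{eq:F}. Order $\cM^2$ componentwise. For $p=(a,b)$ and $p'=(a',b')$ put $[p,p']=\ip a{b'}+\ip{a'}b$. We call $\Psi:\cM^2\to\mathbb R$ \emph{admissible with gradient $T$} if $T:\cM^2\to\cM^2$ is continuous and order preserving, and
\begin{equation}\label{eq:gradient}
\Psi(p')-\Psi(p)=\int_0^1[Tp_t,\,p'-p]\,dt,\qquad p_t=(1-t)p+tp',
\end{equation}
for all $p,p'$. By \eqref{eq:gradient}, the admissible functions form an equicontinuous family. The \emph{potential} of $\Psi$ is $\Phi(p)=\Psi(p)-\ip ab$.

\begin{lemma}\label{le:ascent}
If $p\preceq Tp$ or $Tp\preceq p$, then $T$ has a fixed point $p^*$ with $\Phi(p^*)\ge\Phi(p)$.
\end{lemma}

\begin{IEEEproof}
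Take $p'=Tp$. Since $\ip ab=\frac12[p,p]$, we have
\[
\Phi(p')-\Phi(p)=\int_0^1[Tp_t-p_t,\,p'-p]\,dt .
\]
If $p\preceq p'$, then $p_t\preceq p'=Tp\preceq Tp_t$, so the integrand is nonnegative by \eqref{eq:super}. If $p'\preceq p$, all these relations are reversed and the integrand is again nonnegative. Hence the iterates $T^jp$ form a monotone sequence along which $\Phi$ does not decrease. Their limit is the required fixed point.
\end{IEEEproof}

The point $(\top,\top)$ always satisfies the hypothesis. The fixed points therefore form a nonempty compact set, and we may define
\[
\val\Psi=\max\{\Phi(p):Tp=p\}.
\]

\begin{lemma}\label{le:compare}
If $\Psi$ and $\Psi'$ are admissible, then $\val\Psi-\val\Psi'\le\max_p\{\Psi(p)-\Psi'(p)\}$.
\end{lemma}

\begin{IEEEproof}
For $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, the function $\alpha\Psi+\beta\Psi'$ is admissible with gradient
\[
\alpha T+\beta T'+(1-\alpha-\beta)(\top,\top).
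\]
Let $u(\alpha,\beta)=\val(\alpha\Psi+\beta\Psi')$, and let $p$ attain this value. The gradient is nonincreasing in $\alpha$ and in $\beta$. When one parameter is changed, $p$ thus remains comparable with its image, and Lemma~\ref{le:ascent} gives
\[
u(\alpha',\beta)\ge u(\alpha,\beta)+(\alpha'-\alpha)\Psi(p),\qquad
u(\alpha,\beta')\ge u(\alpha,\beta)+(\beta'-\beta)\Psi'(p)
\]
for all allowed $\alpha'$ and $\beta'$. It follows that $u$ is Lipschitz, and that $\partial_\alpha u-\partial_\beta u=\Psi(p)-\Psi'(p)$ at every interior point of differentiability. By the theorems of Rademacher and Fubini, we may integrate along the line $\alpha+\beta=s$ for almost every $s\in(0,1)$. This yields $u(s,0)-u(0,s)\le s\max(\Psi-\Psi')$. Now let $s\to1$.
\end{IEEEproof}

We next set up the interpolation. Write $Z=(X^n,\tilde X^n)$ and $\omega=(Z,Y^n,\tilde Y^n)$. Up to the end of Lemma~\ref{le:interp}, \emph{the law of $\omega$ is arbitrary}, so the two sources may be dependent.

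Let $\tau,\tilde\tau$ be independent uniform permutations, independent of $\omega$. The $t$th \emph{pair} is $Z_t=(\xi_t,\tilde\xi_t)=(X_{\tau(t)},\tilde X_{\tilde\tau(t)})$, and its \emph{positions} are $\tau(t)$ and $\tilde\tau(t)$. For $v=(k,w,r)$ with $k+w+r\le n$ and $p=(a,b)$, let $\cD(v;p)$ consist of $Y^n$, $\tilde Y^n$ and the following observations of distinct pairs, together with their positions:
\begin{itemize}
\item for $k$ \emph{joined} pairs, the sum $\xi_t+\tilde\xi_t$;
\item for $w$ \emph{probed} pairs, a $b$-probe of $\xi_t$ and an $a$-probe of $\tilde\xi_t$;
\item for $r$ \emph{revealed} pairs, $Z_t$ itself.
\end{itemize}
The other pairs are \emph{free}. The pairs are exchangeable, so it does not matter which ones are used. The positions of free pairs do not affect the posterior of $Z$, and they are understood to be given in every entropy or message law that involves those pairs.

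For $w\ge1$ the function $p\mapsto\frac1wH(Z|\cD(v;p))$ is admissible. Its gradient $T_vp$ consists of the message laws of the two symbols of a probed pair, each given all the data except its own probe. Indeed, let $B$ be one probe, $\xi$ its symbol and $\cD^-$ the remaining data. Then
\[
H(Z|\cD^-,B)=H(Z|\cD^-,\xi)+H(\xi|\cD^-,B).
\]
By \eqref{eq:probe}, the entropy is affine in the law of each of the $2w$ probes separately, and differentiating along a segment gives \eqref{eq:gradient}. Bayes' formula shows that $T_v$ is continuous. Finally, $T_vp$ is nondecreasing in $p$ and in each of $k,w,r$, because better data give larger message laws.

By a \emph{pattern} we mean data $\cD(v;p)$ to which we may add, for some $c\in\cM$, $c$-probes of the symbols $\xi_t$ of any number of free pairs, with their positions. Put
\[
\imath(\cD)=\ln\frac1{P(Z|\cD)},\qquad \sigma_n=\sup_{\text{patterns }\cD}\E\,|\imath(\cD)-H(Z|\cD)| .
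\]
A sequence of laws of $\omega$ is \emph{fully stable} if $\sigma_n=o(n)$.

Two elementary facts will be used repeatedly. If $A$ takes at most $K$ values, then
\begin{gather}
\Pr\{-\ln P(A|\cD)>\ln K+s\}\le e^{-s},\label{eq:tail}\\
\imath(\cD)-\imath(\cD,A)=\ln P(A|Z,\cD)-\ln P(A|\cD).\label{eq:bayes}
\end{gather}
Consequently, if $\imath(\cD,A)=\imath(\cD',A)$, then
\begin{equation}\label{eq:change}
\E|\imath(\cD)-\imath(\cD')|\le4H(A),\qquad \E(\imath(\cD)-\imath(\cD'))^2=O\bigl((1+\ln K)^2\bigr).
\end{equation}

\begin{lemma}\label{le:split}
For every sequence of laws of $\omega$ there are functions $\Theta_n=\Theta_n(\omega)$, taking at most $\ln n$ values for large $n$, with the following property. Whenever $\Pr\{\Theta_n=\theta_n\}\ge n^{-1/4}$, the laws of $\omega$ given $\Theta_n=\theta_n$ are fully stable.
\end{lemma}

\begin{IEEEproof}
We first show that, for every pattern,
\begin{equation}\label{eq:variance}
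\E\bigl(\imath(\cD)-f_\cD(\omega)\bigr)^2=O(n),\qquad\mbox{where } f_\cD(\omega)=\E[\imath(\cD)|\omega].
\end{equation}
Write each permutation as a product of transpositions $(1\;j_1)(2\;j_2)\cdots(n\;j_n)$, with independent $j_i$ uniform on $\{i,\dots,n\}$. Given $\omega$, the data depend on at most $4n$ independent variables, namely the $j_i$ and the probe noises $(N,m)$. Resampling one of them alters the observations of at most three pairs. Condition on both versions of the permutations, and apply \eqref{eq:change} with $A$ the symbols of these pairs. The mean square change of $\imath$ is then $O(1)$. The Efron-Stein inequality \cite{BLM} bounds the variance by half the sum of these mean square changes, which gives \eqref{eq:variance}.

Next, for each $\delta>0$ there is a \emph{net} of at most $K(\delta)$ patterns, with $K(\delta)$ independent of $n$, such that every pattern $\cD$ can be coupled with some $\cD'$ in the net to satisfy
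\begin{equation}\label{eq:net}
\E|\imath(\cD)-\imath(\cD')|\le\delta n\quad\mbox{for every law of $\omega$.}
\end{equation}
To construct it, take a small $\gamma>0$ and round the numbers of pairs of the four kinds down to multiples of $\lceil\gamma n\rceil$. By \eqref{eq:change}, with $A$ the symbols of the pairs that become free, this costs $O(\gamma n)$. Then replace $a,b,c$ by elements of a finite $\gamma$-net of $\cM$, in the transportation distance with total variation cost. The old and new noises of a probe can be coupled so that $N\sim m$ and $N'\sim m'$ given $(m,m')$, and $\Pr\{N\ne N'\}\le\gamma$. Adding $(m,m')$ to either set of data leaves its posterior unchanged. So \eqref{eq:change} applies with $A$ the list of differences $N-N'$, and the cost is at most $n\chi(\gamma)$. This proves \eqref{eq:net}.

Choose $\delta_n\to0$ so slowly that $(1+\delta_n^{-1}\ln q)^{K(\delta_n)}\le\ln n$ for large $n$. Let $\Theta_n$ list the integers
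\[
\bigl\lfloor\min\{f_\cD(\omega),n\ln q\}/(n\delta_n)\bigr\rfloor
\]
for $\cD$ in the net for $\delta_n$. For each such $\cD$, \eqref{eq:tail}, \eqref{eq:bayes} and \eqref{eq:variance} give
\[
\E\bigl|\imath(\cD,\Theta_n)-\min\{f_\cD(\omega),n\ln q\}\bigr|\le\ln\ln n+O(\sqrt n)+1 .
\]
Conditioning on $\Theta_n=\theta_n$ multiplies this bound by at most $n^{1/4}$. Under the conditional law, the density of $\cD$ is $\imath(\cD,\Theta_n)$, which is therefore within $n\delta_n+O(n^{3/4})$ of a constant in mean. Applying \eqref{eq:net} to the conditional law extends this to all patterns, at an extra cost of $n\delta_n$.
\end{IEEEproof}

The next lemma evaluates the effect of joining one more pair.

\begin{lemma}\label{le:cavity}
Suppose that $\cD=\cD(v;p)$ leaves at least $R$ pairs free, and let $1\le L\le R/2$. Label $L+1$ free pairs $0,1,\dots,L$, and put $\eta=I(Z_0;Z_1,\dots,Z_L|\cD)$. Let $a^0$ and $b^0$ be the message laws of $\xi_0$ and $\tilde\xi_0$ given $\cD$. Then $I(\xi_0;\tilde\xi_0|\cD)\le\eta$ and
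\[
\bigl|H(Z_0|\cD,\xi_0+\tilde\xi_0)-\ip{a^0}{b^0}\bigr|\le\chi(\epsilon),\qquad\mbox{where }\epsilon=\eta+\frac{1+\sigma_n}{L}+\frac LR .
\]
\end{lemma}

\begin{IEEEproof}
Let $m_i$ be the posterior of $X_i$ given $\cD$. Let $\hat a\in\cM$ be the empirical law of the $m_i$ over the free positions, averaged over translations. Define $\hat b$ in the same way from $\tilde X^n$. Given $\cD$, the two positions of a free pair are independent and uniform among the free positions. Hence $a^0=\E\hat a$, $b^0=\E\hat b$, and
\[
I(\xi_0;\tilde\xi_0|\cD)=I(\xi_0;\tilde\xi_1|\cD)\le\eta .
\]
By Pinsker's inequality, the posterior of $Z_0$ is on average within $\sqrt{2\eta}$ in $\ell_1$ of the product of its marginals. Uniform continuity of entropy now gives
\begin{equation}\label{eq:product}
\bigl|H(Z_0|\cD,\xi_0+\tilde\xi_0)-\E\ip{\hat a}{\hat b}\bigr|\le\chi(\eta).
\end{equation}

It remains to show that $\hat a$ is nearly deterministic. Fix $c\in\cM$. Let $\cD_s$ be $\cD$ together with $c$-probes $(\xi_t+N_t,m'_t)$ of $\xi_1,\dots,\xi_s$ and their positions. Bayes' formula gives
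\[
\imath(\cD)-\imath(\cD_L)=\sum_{s=1}^L(G_s-G'_s),
\]
where $G_s=-\ln P(\xi_s+N_s|\cD_{s-1},\tau(s),m'_s)$ and $G'_s=-\ln m'_s(N_s)$. The $G'_s$ are i.i.d., and $G_s$ is a function of $\cD_s$. All have bounded second moments by \eqref{eq:tail}. By the orthogonality of martingale differences, the sum is within $O(\sqrt L)$ in mean of
\[
\sum_{s=1}^L\bigl(\E[G_s|\cD_{s-1}]-\E G'_s\bigr)=\sum_{s=1}^L\E\bigl[\varphi_c(m^{(s)})\,\big|\,\cD_{s-1}\bigr].
\]
Here $m^{(s)}$ is the posterior of $\xi_s$ given $\cD_{s-1}$ and $\tau(s)$, and $\varphi_c(m)=H(m)-\int\kappa(m,m')\,dc(m')$. The functions $\varphi_c$ are uniformly bounded and equicontinuous.

Pinsker's inequality gives $\E\|m^{(s)}-m_{\tau(s)}\|_1\le\sqrt{2\eta}$. Given $\cD_{s-1}$, the position $\tau(s)$ is uniform on all but $s-1$ of the originally free positions, so
\[
\E[\varphi_c(m_{\tau(s)})|\cD_{s-1}]=\int\varphi_c\,d\hat a+O(L/R)=\ip{\hat a}{\bot-c}+O(L/R).
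\]
Thus $\ip{\hat a}{\bot-c}$ is within $\chi(\epsilon)$ in mean of $(\imath(\cD)-\imath(\cD_L))/L$, which is in turn within $2\sigma_n/L$ in mean of a constant. Comparing with the case $c=\top$, we obtain $\E|\ip{\hat a-a^0}{c}|\le\chi(\epsilon)$ uniformly in $c$. Since $\cM$ is compact and the form is continuous, approximation by finite sets gives $\E\sup_c|\ip{\hat a-a^0}{c}|\le\chi(\epsilon)$. Taking $c=\hat b$ shows that $|\E\ip{\hat a}{\hat b}-\ip{a^0}{b^0}|\le\chi(\epsilon)$, and \eqref{eq:product} completes the proof.
\end{IEEEproof}

We can now exchange all the probed pairs for joined ones.

\begin{lemma}\label{le:interp}
Let the laws of $\omega$ be fully stable, and put $\Psi_n(p)=\frac1nH(Z|\cD(0,n,0;p))$. Then
\[
\frac1nH(Z|\cD(n,0,0))-\val\Psi_n\to0 .
\]
\end{lemma}

\begin{IEEEproof}
For $v=(k,w,r)$ and $p=(a,b)$ put
\[
\Phi(v;p)=H(Z|\cD(v;p))-w\ip ab .
\]
If $w\ge1$, let $U(v)$ be the maximum of $\Phi(v;\cdot)$ over the fixed points of $T_v$, attained at $p_v$. If $w=0$, let $U(v)=\Phi(v;p)$, which does not depend on $p$. We must show that $U(n,0,0)-U(0,n,0)=o(n)$.

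Suppose that $w\ge1$ and that $v'$ differs from $v$ in one coordinate only. Then
\begin{equation}\label{eq:key}
U(v')-U(v)\ge\Phi(v';p_v)-\Phi(v;p_v).
\end{equation}
This is an equality if $v'$ has no probed pair. Otherwise $T_{v'}p_v$ is comparable with $T_vp_v=p_v$, and Lemma~\ref{le:ascent} applies. It follows that a unit change in one coordinate changes $U$ by at most $3\ln q$. Clearly $U=O(n)$.

Fix $0<\rho<1/10$, put $R=\lceil\rho n\rceil$ and $L=\lceil\rho^2n\rceil$, and let $n$ be large. Consider $v=(k,w,r)$ with
\[
k,w\ge1,\qquad k+w\le n-3R,\qquad 1\le r\le R .
\]
Write $p=p_v=(a,b)$ and $\cD=\cD(k,w-1,r;p)$, and let $\eta,a^0,b^0$ be as in Lemma~\ref{le:cavity} for these data.

\emph{Step 1: $\eta$ is small on average over $r$.} Let $h(v')$ be the entropy of a free pair given $\cD(v';p)$. It is nonincreasing in each coordinate, and it is the amount by which $\Phi(v';p)$ falls when one more pair is revealed. Put $d_j=U(k,w,j)-U(k,w,j+1)$. By \eqref{eq:key},
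\[
d_{r-1}\ge h(k,w,r-1)\ge h(k,w,r)\ge d_r .
\]
The same argument applies at every $1\le j<3R$ with its own maximizer, so $d_j$ is nonincreasing for $0\le j<3R$. Using \eqref{eq:key} again,
\[
2L\,d_{r+2L}\le U(v)-U(k,w,r+2L)\le\sum_{j=0}^{2L-1}h(k,w,r+j)\le L\,d_{r-1}+L\,h(k,w,r+L).
\]
A revealed pair is more informative than a probed one, and therefore
\begin{align*}
\eta&=h(k,w-1,r)-h(k,w-1,r+L)\\
&\le h(k,w,r-1)-h(k,w,r+L)\le2(d_{r-1}-d_{r+2L}).
\end{align*}
The last expression telescopes. For each $k$ and $w$, the average of $\eta$ over $1\le r\le R$ is thus $O(L/R)=O(\rho)$.

\emph{Step 2: joining and probing cost nearly the same.} Let $B$ be a $b$-probe of $\xi_0$ and $\tilde B$ an $a$-probe of $\tilde\xi_0$. Put
\begin{align*}
g&=H(\xi_0+\tilde\xi_0|\cD)=H(Z_0|\cD)-H(Z_0|\cD,\xi_0+\tilde\xi_0),\\
g'&=\Phi(k,w-1,r;p)-\Phi(v;p)=H(Z_0|\cD)-H(Z_0|\cD,B,\tilde B)+\ip ab .
\end{align*}
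The equation $T_vp=p$ says that $a$ is the message law of $\xi_0$ given $(\cD,\tilde B)$, and that $b$ is the message law of $\tilde\xi_0$ given $(\cD,B)$. By \eqref{eq:probe},
\[
H(Z_0|\cD,B,\tilde B)=2\ip ab-I(\xi_0;\tilde\xi_0|\cD,B,\tilde B).
\]
The last term is at most $I(\xi_0,B;\tilde\xi_0,\tilde B|\cD)=I(\xi_0;\tilde\xi_0|\cD)\le\eta$. Also $a^0\preceq a$ and $\ip{a^0-a}{\bot}=I(\xi_0;\tilde B|\cD)\le\eta$, and likewise for $b^0$. So \eqref{eq:sandwich} gives $0\le\ip{a^0}{b^0}-\ip ab\le2\eta$. Since $(1+\sigma_n)/L\le\rho$ for large $n$, Lemma~\ref{le:cavity} yields
\begin{equation}\label{eq:gg}
|g-g'|\le\chi(\eta+\rho).
\end{equation}

Now apply \eqref{eq:key} to four neighbours of $v$. With $Z_0$ a free pair, we have
\begin{align*}
U(k,w-1,r)-U(v)&\ge g',\\
U(k+1,w,r)-U(v)&\ge-H(\xi_0+\tilde\xi_0|\cD(v;p))\ge-g,\\
U(k,w+1,r)-U(v)&\ge-I(Z_0;B,\tilde B|\cD(v;p))-\ip ab\overset{(a)}{\ge}-g',\\
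U(k-1,w,r)-U(v)&\ge H(\xi_0+\tilde\xi_0|\cD(k-1,w,r;p))\ge H(\xi_0+\tilde\xi_0|\cD(v;p))\overset{(b)}{\ge}g-\eta .
\end{align*}
Here (a) holds because the probes are independent of all other data given $Z_0$. Inequality (b) holds because $\cD(v;p)$ adds to $\cD$ only the probes of one other pair.

Let $\bar U(k,w)$ be the average of $U(k,w,r)$ over $1\le r\le R$. Add the first two inequalities, add the last two, and average over $r$. By \eqref{eq:gg}, Step~1 and the concavity of $\chi$,
\begin{align}
\bar U(k+1,w)+\bar U(k,w-1)-2\bar U(k,w)&\ge-\chi(\rho),\label{eq:one}\\
\bar U(k,w+1)+\bar U(k-1,w)-2\bar U(k,w)&\ge-\chi(\rho).\label{eq:two}
\end{align}

\emph{Step 3: summation over a strip.} Let $\Sigma_j=\sum_{k=0}^j\bar U(k,j-k)$. For $n-4R<j\le n-3R$, sum \eqref{eq:one} over $1\le k\le j-1$ with $w=j-k$. The sums of $\bar U(k+1,w)$, $\bar U(k,w-1)$ and $\bar U(k,w)$ are, respectively,
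\[
\Sigma_{j+1}-2\bar U(0,j)-\bar U(j,0)+O(1),\qquad\Sigma_{j-1}-\bar U(0,j)+O(1),\qquad\Sigma_j-\bar U(0,j)-\bar U(j,0).
\]
Since $\bar U(j,0)=U(n,0,0)+O(R)$ and $\bar U(0,j)=U(0,n,0)+O(R)$, we obtain
\[
(\Sigma_{j+1}-2\Sigma_j+\Sigma_{j-1})+U(n,0,0)-U(0,n,0)\ge-n\chi(\rho)-O(R).
\]
Average this over the $R$ values of $j$. The bracket telescopes, and its average is $O(n/R)$ because $\Sigma_{j+1}-\Sigma_j=O(n)$. Inequality \eqref{eq:two} gives the same bound with the two endpoints exchanged. Hence
\[
\limsup_{n\to\infty}\frac1n|U(n,0,0)-U(0,n,0)|\le\chi(\rho),
\]
and we let $\rho\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
With $\pi=\tilde\tau\tau^{-1}$ we have $\imath(\cD(n,0,0))=n\Lambda_n$. The sources are independent, so $\Psi_n(a,b)=\psi_n(b)+\tilde\psi_n(a)$, with gradient $(T_n(b),\tilde T_n(a))$. Thus $\val\Psi_n=F_n$.

Take $\Theta_n$ from Lemma~\ref{le:split}, and let $\Psi_{n,\theta}$ be the function $\Psi_n$ computed under the law given $\Theta_n=\theta$. The values of $\Theta_n$ with probability below $n^{-1/4}$ have total probability $o(1)$. Full stability and Lemma~\ref{le:interp} hold along every sequence of the other values, and hence uniformly over them. By \eqref{eq:bayes}, conditioning on $\Theta_n$ changes any $\imath(\cD)$ by $o(n)$ in mean. Therefore, in probability,
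\begin{equation}\label{eq:limits}
\Lambda_n-\val\Psi_{n,\Theta_n}\to0,\qquad\frac1n\imath(\cD(0,n,0;p))-\Psi_{n,\Theta_n}(p)\to0\quad\mbox{for every $p$.}
\end{equation}
By the stability of the two sources, the second limit also holds with $\Psi_n(p)$ in place of $\Psi_{n,\Theta_n}(p)$. So $\Psi_{n,\Theta_n}(p)-\Psi_n(p)\to0$ in probability for every $p$, and equicontinuity makes this convergence uniform in $p$. Lemma~\ref{le:compare} then gives $\val\Psi_{n,\Theta_n}-F_n\to0$ in probability. Together with \eqref{eq:limits}, this shows that $\Lambda_n-F_n\to0$ in probability. Convergence in mean follows from \eqref{eq:tail}.
\end{IEEEproof}

For a source that is not stable, such as a mixed source, $\Lambda_n$ need not concentrate. Its whole distribution is still described by \eqref{eq:F}.

\begin{theorem}\label{th:general}
Every general source has functions $\Theta_n=\Theta_n(X^n,Y^n)$, taking at most $\ln n$ values for large $n$, for which the following holds. Given any two general sources, let $F_n(\theta,\tilde\theta)$ be \eqref{eq:F} computed for the sources conditioned on $\Theta_n=\theta$ and $\tilde\Theta_n=\tilde\theta$. Then
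\[
\E\bigl|\Lambda_n-F_n(\Theta_n,\tilde\Theta_n)\bigr|\to0 .
\]
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{le:split} to each source alone, paired with a constant source. Conditioning on values of probability at least $n^{-1/4}$ leaves two independent stable sources. Theorem~\ref{th:main} holds along every sequence of such pairs of values, and hence uniformly over them. The remaining values have total probability $o(1)$, and $|F_n(\theta,\tilde\theta)|\le2\ln q$. By \eqref{eq:bayes}, the conditioning changes $n\Lambda_n$ by at most $2\ln\ln n$ in mean.
\end{IEEEproof}

We turn to particular codes. Call a source \emph{linear} if $X^n$ is uniform on a subgroup $C_n$ of $\cX^n$ and $Y^n$ consists of independent probes of symbols $\ell_j(X^n)$. Here the $\ell_j:C_n\to\cX$ are homomorphisms, and their number is at most a constant times $n$. Two linear sources and an interleaver define the concatenated code
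\[
\mathcal C_\pi=\{(x,\tilde x)\in C_n\times\tilde C_n:\ x_i+\tilde x_{\pi(i)}=0\mbox{ for all }i\}.
\]
Its transmitted symbols are the $\ell_j(x)$ and $\tilde\ell_j(\tilde x)$, and the probes play the part of the channel.

\begin{corollary}\label{co:linear}
Linear sources are stable. For any two of them, the conditional entropy of a uniform word of $\mathcal C_\pi$, given $\pi$ and the channel output, is $nF_n+o(n)$.
\end{corollary}

\begin{IEEEproof}
Count the coordinate maps among the $\ell_j$, so that $B^n$ is included among the probes. Then
\begin{equation}\label{eq:linear}
P(X^n|Y^n,B^n)=\frac{\prod_jm_j(N_j)}{\sum_{z\in C_n}\prod_jm_j(N_j-\ell_j(z))}.
\end{equation}
This depends only on the noises. By \eqref{eq:change} and the Efron-Stein inequality, its logarithm has variance at most a constant times $n$, which proves stability. The same expression, formed with $\mathcal C_\pi$ and the probes in $Y^n\tilde Y^n$, equals $e^{-n\Lambda_n}$ whatever the value of $S^n$. Hence the law of $\Lambda_n$ is unchanged by conditioning on $S^n=0$, and Theorem~\ref{th:main} applies.
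\end{IEEEproof}

\begin{remark}
A turbo code is obtained with $C_n=\tilde C_n=\cX^n$, the maps $\ell_j$ and $\tilde\ell_j$ being the outputs of the two convolutional encoders. An LDPC ensemble with any degrees is obtained when $C_n$ is a product of repetition codes and $\tilde C_n$ is a product of parity checks. Other short codes in place of the checks give generalized LDPC ensembles. As an example, take the binary $(d_v,d_c)$-regular ensemble on a symmetric channel $c$. Let $\circledast$ and $\boxplus$ be the variable and check convolutions \cite{RU}, and put $H(a)=\ip a\bot$. The conditional entropy per code bit converges to
\[
\max\Bigl\{H(c\circledast b^{\circledast d_v})+d_vH(a)-\frac{d_v}{d_c}H(a^{\boxplus d_c})-d_vH(a\circledast b)\Bigr\},
\]
where the maximum is over $a=c\circledast b^{\circledast(d_v-1)}$ and $b=a^{\boxplus(d_c-1)}$.
\end{remark}

For Slepian-Wolf coding, $F_n$ is the rate by which a given code falls short.

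\begin{corollary}\label{co:SW}
Let $\bm{XY}$ be stable, let $\tilde X^n$ be uniform on a subgroup $\tilde C_n$, and let $\tilde Y^n$ be constant. Suppose that the encoder sends the coset of $X^n$ modulo the interleaved code, together with a further message taking $M_n$ values, and that both terminals know $\pi$. If $\liminf(\frac1n\ln M_n-F_n)>0$, the block error probability can be made to vanish. If $\limsup(\frac1n\ln M_n-F_n)<0$, it tends to one. Vanishing error is possible with $\ln M_n=o(n)$ if and only if $F_n\to0$.
\end{corollary}

\begin{IEEEproof}
Given $Y^n$, $\pi$ and the coset, at most $M_ne^{-s}$ words have posterior probability at least $e^s/M_n$. Random binning therefore has error probability at most $\Pr\{n\Lambda_n>\ln M_n-s\}+e^{-s}$. Given the same data, any decoder has at most $M_n$ outputs, so it is correct with probability at most $\Pr\{n\Lambda_n\le\ln M_n+s\}+e^{-s}$. Take $s=\sqrt n$ and apply Theorem~\ref{th:main}, along subsequences for the last assertion.
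\end{IEEEproof}

\begin{remark}
A stationary ergodic source with finite alphabets is stable. For finitely supported $b$ this is the Shannon-McMillan theorem for $(X_i,Y_i,B_i)$ and $(Y_i,B_i)$, and the coupling used for \eqref{eq:net} extends it to all $b$. Lemma~\ref{le:compare} and equicontinuity have two further consequences for stable sources. If both profiles converge pointwise, the equivocation rate converges, and its limit depends only on the limiting profiles. Replacing one source by another with a smaller profile cannot increase the equivocation rate by more than $o(1)$.
\end{remark}

When both components are linear codes, the formula becomes two-dimensional. For sparse matrices, a rank formula of this kind was proved in \cite{Rank}.

\begin{corollary}\label{co:rank}
Let $C_n$ and $\tilde C_n$ be subspaces of $\mathbb F_q^n$. Let $ne_n(t)$ be the expected dimension of the subcode of $C_n$ supported on a random set that contains each position independently with probability $t$, and define $\tilde e_n$ likewise. Then, in mean,
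\[
\frac1n\dim\mathcal C_\pi-\max\bigl\{e_n(t)+\tilde e_n(s)-st:\ s=e_n'(t),\ t=\tilde e_n'(s)\bigr\}\to0,
\]
where $s,t\in[0,1]$.
\end{corollary}

\begin{IEEEproof}
Without side information, $n\Lambda_n=\dim\mathcal C_\pi\,\ln q$. As in \eqref{eq:linear}, $f_\cD$ does not depend on $\omega$, so \eqref{eq:variance} gives full stability. Consider the erasure laws $a=s\bot+(1-s)\top$ and $b=t\bot+(1-t)\top$. Under such probes every posterior is uniform on an affine subspace, so each $T_v$ maps pairs of erasure laws to pairs of erasure laws. The iteration in Lemma~\ref{le:ascent} stays in this class, and the proof of Lemma~\ref{le:interp} therefore holds with all maxima restricted to it. On this class $\ip ab=st\ln q$, $\psi_n(b)=e_n(t)\ln q$ and $\tilde\psi_n(a)=\tilde e_n(s)\ln q$. By \eqref{eq:gradient}, the transfer maps are $e_n'$ and $\tilde e_n'$.
\end{IEEEproof}

\section{Conclusions and Discussions}

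The bounds of \cite{YQ} show what the best codes can achieve on general sources and channels. Theorems~\ref{th:main} and~\ref{th:general} give the equivocation rate of each individual code behind a random interleaver. In the stable case, the memory of the source and the structure of the code enter only through their profiles. Since the convergence is in mean, the same value is obtained for all but a vanishing fraction of the fixed interleavers.

The results have limits. The formula is explicit for products of short components, but in general it is only as tractable as the two profiles. We obtain no rate of convergence, and Corollary~\ref{co:SW} does not say when the additional $o(n)$ nats can be omitted. We have also treated only components joined by group addition.

Error exponents are the natural next question. The counterpart, for a given code, of the function $J_0^{(n)}$ of \cite{YQ} is
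\[
\frac1n\ln\E\Bigl(\sum_{x^n\in\cX^n}P(x^n|Y^n,\tilde Y^n,S^n,\pi)^{\frac1{1+\rho}}\Bigr)^{1+\rho}.
\]
Its derivative at $\rho=0$ is the equivocation rate determined here. For $\rho>0$ the derivative is a conditional entropy under a tilted distribution, in which the interleaver is no longer independent of the sources. We do not know whether a formula like \eqref{eq:F} holds there.

\end{document}
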